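# Causal Discovery Beyond the Equivalence Class in Linear Models with Measurement Error or Latent Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2022) showed that the mixing matrix identifies a linear model with measurement error, or its dual with unobserved root causes, up to the choice of one center in each of certain groups of variables. The remaining models have the same observed distribution and isomorphic diagrams. We ask whether they are also equally plausible when the edge coefficients are drawn independently, as in the usual argument for faithfulness. For centered sub-Gaussian coefficients with bounded densities, whose laws need not be known, they are not.

On every diagram, the member of the class with least Euclidean norm has expected total squared error at most a constant per ambiguous variable. A random member can have exponentially large error. Exact recovery has two thresholds in the degree of the ambiguous variables. If all these degrees exceed a constant times $\log p$, where $p$ is the number of variables, a cubic-time algorithm recovers every center with high probability, and we find the sharp constant for Gaussian coefficients. If the rest of the diagram is unrestricted, the threshold for a single center is $\sqrt p$, up to logarithmic factors.

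## 1 Introduction

Causal discovery with latent variables usually ends at an equivalence class. In linear non-Gaussian models, the data determine the mixing matrix, but several causal models can share that matrix and disagree on causal effects (Hoyer et al., 2008; Salehkaleybar et al., 2020). Yang et al. (2022) described this ambiguity for structural equation models with measurement error (SEM-ME) and with unobserved roots (SEM-UR), which correspond under edge reversal. The variables fall into groups, and the center of each group is unidentified. Sparsity shrinks the *ancestral* groups to *direct* groups, after which all remaining diagrams are isomorphic.

Later work has characterized the effects on which equivalent models agree (Tramontano et al., 2024) and extended the classes to broader models (Yang et al., 2024; Dai et al., 2026). Cumulant methods estimate the class (Schkoda et al., 2024), or a sparsest member with ties broken at random (Cai and Hara, 2026). None of these results chooses among the tied members. Zhang et al. (2017) noted that prior bounds on the coefficients settle some particular cases.

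In this paper, we ask how much of the ambiguity survives when the coefficients are drawn independently. Yang et al. use such a draw to justify faithfulness, but it has further consequences. Suppose that a treatment has effects $a\in\mathbb R^m$ on $m$ outcomes, and that a confounder has effect $1$ on the treatment and direct effects $b$ on the outcomes. The equivalent model has coefficients $(a+b,-b)$. If $a$ and $b$ have independent centered entries and $m$ is large, then $a+b$ is almost always longer than $a$.

The principle behind this example is known. Independence of coefficients underlies the methods of Janzing et al. (2010) and Janzing and Schölkopf (2018), and identification with many invalid instruments (Kolesár et al., 2015). Dhir et al. (2024) use independent priors to separate Markov equivalent models. Those works concern one cause–effect relation. In a general diagram the groups interact, because a wrong center changes the coordinates in which later coefficients are read. These changes compound along paths, and some centers cannot be found at all.

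Our first contribution is an error bound that holds on every diagram (Theorem 1). For a SEM-UR, the least-norm member has expected squared error, summed over all direct effects among observed variables, at most a constant times the number of latent variables. The contribution of each latent variable decays exponentially in its number of children.

Our second contribution locates the thresholds for exact recovery. A variable of degree much larger than $\sqrt{\ell\log \ell}$ can be told from its center, however the $\ell$ ambiguous variables upstream are arranged (Theorem 2). Those variables can completely mask a degree much smaller than $\sqrt\ell$ (Theorem 3). When no ambiguous variable has small degree, logarithmic degree suffices, and one pass through the groups replaces the exhaustive search (Theorem 4).

## 2 Model description

We recall the two models and their groupings, and then state our assumption on the coefficients.

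### 2.1 Linear SEM-ME and SEM-UR

A **SEM-ME** is a linear acyclic model on $p$ underlying variables, each observed either exactly or with independent additive error. A childless variable observed only with error is a *u-leaf*. Its exogenous noise is absorbed into its measurement error. The other variables are *nu-leaf* nodes. The mixing matrix $\mathbf W^{ME}$ maps the noise terms of the nu-leaf nodes to all underlying variables.

A **SEM-UR** is an acyclic model $X=\mathbf AX+\mathbf BH+N_X$ with independent latent roots $H$ and $p$ variables in total. Its mixing matrix is $\mathbf W^{UR}=(\mathbf I-\mathbf A)^{-1}[\mathbf B\ \ \mathbf I]$. Reversing all edges turns latent roots into u-leaves and transposes the mixing matrix (Yang et al., 2022, Theorem 1).

As in that work, we assume *separability*: the mixing matrix is known up to permutation and scaling of its columns.

### 2.2 Ordered groupings

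In a SEM-ME, each nu-leaf node $c$ is the *center* of a group. A u-leaf child $v$ of $c$ joins:

- the **ancestral group** of $c$ if every other parent of $v$ is an ancestor of $c$;
- the **direct group** of $c$ if every other parent of $v$ is a parent both of $c$ and of all other children of $c$.

The definitions for a SEM-UR follow by reversing edges. There, choosing a center means deciding which column of $\mathbf W^{UR}$ is the observed variable's own noise.

We use the following results of Yang et al. (2022, Proposition 2, Theorems 2–3, Appendices A.2 and B.3). Outside a Lebesgue null set of coefficients, the zero pattern of the mixing matrix determines the ancestral groups and their ancestral order. It also determines the noise term (resp. observed variable) belonging to each group. The full matrix determines the direct groups as well. Every choice of one center per group gives a model with the same mixing matrix.

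Let $\mathcal G_1,\dots,\mathcal G_n$ be the ancestral groups, with centers $c_1,\dots,c_n$, in a causal order (resp. a reversed causal order). We discard u-leaves and latent roots that join no group, since their coefficients can be read off once the centers are known.

**Definition 1 (Rivals).** Fix nonrandom candidate sets with $c_i\in\mathcal C_i\subseteq\mathcal G_i$, such as the ancestral groups or the direct groups. A *rival* is a member $v\ne c_i$ of some $\mathcal C_i$. Its *degree* $m_v$ is its number of parents (resp. children) other than $c_i$. We set $m_{c_i}=0$.

### 2.3 Random coefficient assumption

Call the edge between a center and another member $v$ of its ancestral group an *anchor*, and write $\lambda_v$ for its coefficient. An anchor sets the scale of $v$ and is often normalized to one.

**Assumption 1.** For some $K_0\ge1$, the anchors are constants with $K_0^{-1}\le|\lambda_v|\le K_0$. All other edge coefficients are independent. Each such coefficient $\theta$ has a density bounded by $K_0$ and satisfies $\mathbb E e^{t\theta}\le e^{K_0^2t^2/2}$ for all real $t$.

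In particular, the non-anchor coefficients have mean zero. Their laws may differ between edges, and our procedures use neither these laws nor $K_0$. By conditioning on the anchors, the assumption covers independent uniform draws from $[-1,-0.5]\cup[0.5,1]$ on all edges. It also covers the **Gaussian case**, in which anchors equal one and the other coefficients are standard normal.

Faithfulness is unchanged by rescaling a u-leaf or a latent root. Hence the results quoted in Section 2.2 hold almost surely even with fixed anchors. All probabilities below are over the coefficients, with the diagram fixed.

## 3 A common normal form for the two models

For a SEM-ME, scale the column of each group so that the group's first-listed member has entry one. Then divide each member's row by its entry in that column. For a SEM-UR, divide each column by its entry at the group's observed variable, and transpose. In both cases we obtain known row vectors satisfying

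$$
w_v=e_i+\sum_{j<i}(a_{ij}+b_{vj})\,w_{c_j}\quad(v\in\mathcal G_i),\qquad b_{c_i}=0. \tag{1}
$$

In a SEM-UR, $a_{ij}=\mathbf A_{ji}$ and $b_{vj}=\mathbf B_{jv}/\lambda_v$. In a SEM-ME, let $\kappa_i$ be the entry of $c_i$ in its scaled column. Then $a_{ij}$ and $b_{vj}$ are the coefficients of $c_j\to c_i$ and $c_j\to v$, multiplied by $\kappa_j/\kappa_i$ and $\kappa_j/(\lambda_v\kappa_i)$ respectively.

These factors depend only on the anchors. The entries of the row vectors $a_i,b_v$ are therefore independent. Each is either identically zero or satisfies the bounds of Assumption 1 with $K=K_0^4$ in place of $K_0$. The vector $b_v$ has $m_v$ nonzero entries.

Consider a choice of centers $\sigma\in\prod_i\mathcal C_i$. Let $D$ be the strictly lower triangular matrix with rows $b_{\sigma_i}$, and put $T=(I+D)^{-1}$. Since $w_{\sigma_i}=w_{c_i}+\sum_jD_{ij}w_{c_j}$, the coordinates of $w_v-e_i$ in the basis $(w_{\sigma_j})_j$ are

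$$
x_v^\sigma=(a_i+b_v)T\qquad(v\in\mathcal C_i). \tag{2}
$$

This vector is computable from the mixing matrix and $\sigma_1,\dots,\sigma_{i-1}$. The model with centers $\sigma$ has *center rows* $a_i^\sigma=x_{\sigma_i}^\sigma$ and *leaf rows* $x_v^\sigma-x_{\sigma_i}^\sigma$ for $v\ne\sigma_i$. The true choice is $c=(c_1,\dots,c_n)$.

**Remark 1.** We have $T-I=-DT$. If $\sigma_i\ne c_i$, row $i$ of this matrix is $-b_{\sigma_i}T$, which is the leaf row of $c_i$ in the model $\sigma$. Thus $T$ is unknown, but every nonzero row of $T-I$ belongs to a known list.

## 4 Identifiability of the centers

Section 4.1 bounds the total error, Section 4.2 treats a single center, and Section 4.3 treats recovery of all centers. Assumption 1 is in force throughout. The proofs appear in Appendix A.

### 4.1 The member of least norm

**Definition 2.** A *least-norm choice* $\hat\sigma$ is a minimizer of

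$$
Q(\sigma)=\sum_i\Big(\|x_{\sigma_i}^\sigma\|^2+\sum_{v\in\mathcal C_i}\|x_v^\sigma-x_{\sigma_i}^\sigma\|^2\Big).
$$

**Theorem 1.** *There are $C<\infty$ and $\rho\in(0,1)$, depending only on $K_0$, such that the following holds for every SEM-ME or SEM-UR diagram. With $R=\sum_{v\text{ rival}}\rho^{m_v}$,*

$$
\mathbb E\sum_i\Big(\|a_i^{\hat\sigma}-a_i\|^2+m_{\hat\sigma_i}\Big)\le CR,
\qquad
\Pr(\hat\sigma\ne c)\le e^R-1 .
$$

*In particular, for a SEM-UR the selected matrix of direct effects satisfies $\mathbb E\|\hat{\mathbf A}-\mathbf A\|_F^2\le CR$.*

The bound does not involve the depth of the diagram or the conditioning of the mixing matrix.

**Example 1.** Let $X_1,\dots,X_q$ form a complete DAG. For each $i<q$, add a latent parent $H_i$ of $X_i,\dots,X_q$. The direct groups give $2^{q-1}$ models with the same diagram, and no direct effect among the observed variables is constant across them. Yet $R\le\rho/(1-\rho)$. The least-norm member therefore has expected squared error bounded independently of $q$, summed over all $\binom q2$ effects.

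A uniformly random member behaves very differently. In the Gaussian case and the order of (1), $T_{q1}$ is a sum of orthogonal terms, one for each decreasing chain from $q$ to $1$. A chain with $r$ steps has second moment $2^{-r}$, so $\mathbb ET_{q1}^2=\frac12(\frac32)^{q-2}$. By (2), the error $a_{q1}^\sigma-a_{q1}$ equals $-T_{q1}$ plus an uncorrelated term. Its mean square is therefore exponential in $q$.

### 4.2 Identifiability of a single center

Theorem 1 says little about a given group when many other rivals have small degree. We now give a comparison that tolerates mistakes elsewhere.

Call a group *upstream* of group $i$ if its center is a proper ancestor (resp. proper descendant) of $c_i$. Number the groups so that the upstream ones are exactly $1,\dots,i-1$. Let $\ell$ be the number of rivals in them, and fix an integer $m\ge1$.

1. Compute a least-norm choice $\hat\sigma$ from the upstream groups alone. Let $\mathcal R$ consist of the nonzero leaf rows of this fitted submodel, scaled to unit length. For $v\in\mathcal C_i$, write $x_v=x_v^{\hat\sigma}\in\mathbb R^{i-1}$.
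2. For $y\in\mathbb R^{i-1}$, let $u(y)$ be the shortest maximizer of $\langle y,u\rangle$ over
$$
\mathcal B=\{u:\ \|u\|^2\le m,\ \ |\langle r,u\rangle|\le1\text{ for all }r\in\mathcal R\}.
$$
3. For $v,v'\in\mathcal C_i$, say that $v$ *beats* $v'$ if $\langle x_v+x_{v'},\,u(x_{v'}-x_v)\rangle>0$.

Since $u(-y)=-u(y)$, two candidates cannot beat each other. With $u(y)=y$, step 3 would simply compare norms. The constraints in step 2 limit the influence of every row that could occur in $T-I$. A similar device is used to debias high-dimensional regression (Zhang and Zhang, 2014; Javanmard and Montanari, 2014).

**Theorem 2.** *There is $\gamma>0$, depending only on $K_0$, such that for every diagram and every rival $v\in\mathcal C_i$ with $m_v\ge m$,*

$$
\Pr(c_i\text{ does not beat }v)\le 3\exp\left(-\frac{\gamma\,m^2}{(\ell+m)\log(2+\ell/m)}\right).
$$

Here $\ell+m+2\le p$, so a union bound over the rivals gives the following.

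**Corollary 1.** *Take $m=\lceil\sqrt{2p/\gamma}\,\log p\rceil$. With probability at least $1-3/p$, in every group whose rivals all have degree at least $m$, the center is the unique candidate that beats all others. In a SEM-UR, all total effects of those centers on observed variables are then recovered exactly.*

The square root cannot be improved. In our lower bounds, names within each group are assigned uniformly at random. For a SEM-UR, this only expresses that the columns are unlabeled.

**Theorem 3.** *For all $m,s\ge1$, there is a diagram with a direct group of size two whose rival has degree $m$ and which has $\ell=ms$ rivals upstream, with the following property. In the Gaussian case, every rule based on the mixing matrix misidentifies the center of this group with probability at least*

$$
\frac12-C_1\frac{m}{\sqrt\ell},
$$

*where $C_1$ is an absolute constant.*

For a group of size two, Theorems 2 and 3 locate the worst-case threshold to within a factor $\sqrt{\log\ell}$.

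### 4.3 Recovery algorithm

The masking in Theorem 3 comes from rivals of degree one. When all degrees are moderately large, no search is needed.

The **one-pass algorithm** takes $\mathcal C_i=\mathcal G_i$. For $i=1,\dots,n$, it computes $x_v^\sigma$ for $v\in\mathcal G_i$ from the centers already selected. It then lets $\sigma_i$ be a member with the shortest vector. Each row needs one triangular solve, so the algorithm uses $O(p^3)$ arithmetic operations.

**Theorem 4.** *(i) On every diagram, the one-pass algorithm fails to return $c$ with probability at most $\sum_{v\text{ rival}}\rho^{m_v}$. In the Gaussian case, one may take $\rho=2/\sqrt5$.*

*(ii) Consider the Gaussian case, fix $\delta\in(0,1)$, and let*

$$
m^*=\frac{2\log p}{\log(5/4)} .
$$

*If all rivals have degree at least $(1+\delta)m^*$, the algorithm fails with probability at most $p^{-\delta}$. Conversely, there are diagrams in which every rival has degree $\lfloor(1-\delta)m^*\rfloor$ and the probability that any given rule recovers all centers tends to zero as $p\to\infty$.*

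**Remark 2.** The simulations of Yang et al. use positive coefficients, which fall outside Assumption 1 but are easier. In that case $a_i$ and $b_v$ are nonnegative, so $\|a_i+b_v\|>\|a_i\|$ whenever $m_v\ge1$. The one-pass algorithm is then exact on every diagram without rivals of degree zero.

## 5 Conclusion and Discussion

Models that differ by a change of center within direct groups are observationally equivalent, but independent centered coefficients tend to favor the true one. The ambiguity costs a bounded amount of squared error per rival. It disappears at logarithmic degree when all rivals have that degree. For an individual group in an arbitrary diagram, it disappears at about square-root degree.

These are statements about typical coefficients, so they are consistent with the non-identifiability results of Yang et al. The units of the variables matter. Fixed bounded rescalings change only $K_0$, but standardization that depends on the coefficients can destroy their independence. Like the variance patterns studied by Reisach et al. (2021), our results also bear on benchmarks: random coefficients can reveal more than the equivalence class.

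Three questions remain open. We have not closed the logarithmic gap between Theorems 2 and 3. We do not know an efficient way to compute the least-norm choice used in Theorems 1 and 2. Finally, we have taken the mixing matrix as given and have not studied errors in estimating it.

## References

- Cai, M. and Hara, H. (2026). Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984.
- Carl, B. and Pajor, A. (1988). Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94.
- Dai, H., Albrecht, I., Spirtes, P. and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. *ICLR*.
- Dhir, A., Power, S. and van der Wilk, M. (2024). Bivariate causal discovery using Bayesian model selection. *ICML*.
- Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik* 64.
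- Hoyer, P., Shimizu, S., Kerminen, A. and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reasoning* 49.
- Janzing, D., Hoyer, P. and Schölkopf, B. (2010). Telling cause from effect based on high-dimensional observations. *ICML*.
- Janzing, D. and Schölkopf, B. (2018). Detecting confounding in multivariate linear models via spectral analysis. *J. Causal Inference* 6.
- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.
- Kolesár, M., Chetty, R., Friedman, J., Glaeser, E. and Imbens, G. (2015). Identification and inference with many invalid instruments. *J. Bus. Econ. Stat.* 33.
- Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.
- Reisach, A., Seiler, C. and Weichwald, S. (2021). Beware of the simulated DAG! *NeurIPS*.
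- Salehkaleybar, S., Ghassami, A., Kiyavash, N. and Zhang, K. (2020). Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR* 21.
- Schkoda, D., Robeva, E. and Drton, M. (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.
- Tramontano, D., Kivva, Y., Salehkaleybar, S., Drton, M. and Kiyavash, N. (2024). Causal effect identification in LiNGAM models with latent confounders. *ICML*.
- Yang, Y., Ghassami, A., Nafea, M., Kiyavash, N., Zhang, K. and Shpitser, I. (2022). Causal discovery in linear latent variable models subject to measurement error. *NeurIPS*.
- Yang, Y., Nafea, M., Kiyavash, N., Zhang, K. and Ghassami, A. (2024). Causal discovery in linear models with unobserved variables and measurement error. arXiv:2407.19426.
- Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.
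- Zhang, K., Gong, M., Ramsey, J., Batmanghelich, K., Spirtes, P. and Glymour, C. (2017). Causal discovery in the presence of measurement error: identifiability conditions. arXiv:1706.03768.

## Appendix A. Proofs of the main results

We work in the normal form (1), so each proof covers both models. Put $\beta=1/(32K^2)$. For a fixed vector $f\neq0$ and $t>0$, independence and the Chernoff bound give

$$
\Pr(\langle a_i,f\rangle\le-t)\le\exp\big(-t^2/(2K^2\|f\|^2)\big). \tag{3}
$$

### A.1 Proof of Theorem 1

**Lemma 1.** *There are $\varepsilon\in(0,\beta]$ and $\rho\in(0,1)$, depending only on $K$, such that every entry $b$ of a vector $b_v$ that is not identically zero satisfies*

$$
\sup_{t\in\mathbb R}\ \mathbb E\exp\big(-2\beta(b+t)^2+2\varepsilon(b^2+1)\big)\le\rho^2 .
$$

*Proof.* The density bound gives $\Pr(|b+t|\le1/(4K))\le1/2$. Therefore

$$
\mathbb Ee^{-4\beta(b+t)^2}\le\tfrac12\big(1+e^{-\beta/(4K^2)}\big)<1.
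$$

Let $Z$ be an independent standard normal variable. For $8\varepsilon K^2<1$,

$$
\mathbb Ee^{4\varepsilon b^2}=\mathbb Ee^{\sqrt{8\varepsilon}\,Zb}\le\mathbb Ee^{4\varepsilon K^2Z^2}=(1-8\varepsilon K^2)^{-1/2}.
$$

Apply the Cauchy–Schwarz inequality and take $\varepsilon$ small. ∎

Fix a choice $\sigma$. Let $\theta$ list all $a_{ij}$, and all $b_{vj}$ for rivals $v$, including the entries that are identically zero. Define $z$, indexed in the same way, by

$$
\begin{aligned}
a_i+z_i&=(a_i+b_{\sigma_i})T,\\
b_v+z_v&=(b_v-b_{\sigma_i})T &&\text{for }v\in\mathcal C_i\setminus\{c_i,\sigma_i\},\\
b_{\sigma_i}+z_{\sigma_i}&=b_{\sigma_i}T &&\text{if }\sigma_i\ne c_i .
\end{aligned}
$$

The right-hand sides are the rows of the model $\sigma$, except that the last one is the negative of the leaf row of $c_i$. Hence $Q(\sigma)=\|\theta+z\|^2$ and $Q(c)=\|\theta\|^2$. Set

$$
m(\sigma)=\sum_im_{\sigma_i},\qquad L(\sigma)=\|z\|^2+\|D\|_F^2+m(\sigma).
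$$

Remark 1 gives

$$
\|T-I\|_F^2=\sum_{i:\,\sigma_i\ne c_i}\|b_{\sigma_i}+z_{\sigma_i}\|^2\le2L(\sigma). \tag{4}
$$

**Lemma 2.** *For every fixed $\sigma$, we have $\mathbb E\big[\mathbf 1\{Q(\sigma)\le Q(c)\}\,e^{\varepsilon L(\sigma)}\big]\le\rho^{m(\sigma)}$.*

*Proof.* Reveal the entries of $\theta$ by increasing group index $i$, and within a group by decreasing column index $j$. For given $(i,j)$, reveal $b_{\sigma_ij}$ first if $\sigma_i\ne c_i$.

For any row vector $f$ supported on $\{1,\dots,i-1\}$,

$$
(fT)_j=f_j+\sum_{j<k<i}f_kT_{kj},
$$

and $T_{kj}$ depends only on groups $1,\dots,k$. This has two consequences.

(a) Each entry of $z$ is determined before the corresponding entry of $\theta$ is revealed.

(b) If $\sigma_i\ne c_i$, then $z_{ij}=b_{\sigma_ij}+t_{ij}$, where $t_{ij}$ is determined before $b_{\sigma_ij}$ is revealed.

By (a), the sub-Gaussian bound and successive conditioning, the variable

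$$
M=\exp\left(-\frac{\langle\theta,z\rangle}{2K^2}-\frac{\|z\|^2}{8K^2}\right)
$$

has expectation at most one. If $Q(\sigma)\le Q(c)$, then $-\langle\theta,z\rangle\ge\|z\|^2/2$, and so $M^{1/2}\ge e^{2\beta\|z\|^2}$.

Let $J$ be the set of the $m(\sigma)$ pairs $(i,j)$ for which $b_{\sigma_ij}$ is not identically zero. Since $\varepsilon\le\beta$,

$$
\mathbf 1\{Q(\sigma)\le Q(c)\}\,e^{\varepsilon L(\sigma)}
\le M^{1/2}\prod_{(i,j)\in J}\exp\big(-\beta z_{ij}^2+\varepsilon(b_{\sigma_ij}^2+1)\big).
$$

By (b), Lemma 1 and successive conditioning, the square of the product has expectation at most $\rho^{2m(\sigma)}$. The Cauchy–Schwarz inequality completes the proof. ∎

The least-norm choice satisfies $Q(\hat\sigma)\le Q(c)$. Summing Lemma 2 over $\sigma$ gives

$$
\mathbb Ee^{\varepsilon L(\hat\sigma)}\le\prod_i\Big(1+\sum_{v\in\mathcal C_i\setminus\{c_i\}}\rho^{m_v}\Big)\le e^R. \tag{5}
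$$

By Jensen's inequality, $\mathbb EL(\hat\sigma)\le R/\varepsilon$. As $a_i^\sigma-a_i=z_i$, this proves the first bound of Theorem 1. Summing only over $\sigma\ne c$ and using $L\ge0$ proves the second. ∎

### A.2 Proof of Theorem 2

We use the following theorem of Carl and Pajor (1988) and Gluskin (1989). There is an absolute constant $C_0$ such that, for any $k\ge m$ vectors $r_1,\dots,r_k$ in the Euclidean unit ball of $\mathbb R^m$,

$$
\operatorname{vol}\big(\operatorname{conv}\{\pm r_1,\dots,\pm r_k\}\big)^{1/m}\le C_0\frac{\sqrt{\log(1+k/m)}}{m}. \tag{6}
$$

Let $T$ be the matrix of the upstream choice $\hat\sigma$. The pair $(T,\mathcal R)$, the vector $a_i$ and the vector $b_v$ are mutually independent. Put

$$
y=x_v-x_{c_i}=b_vT,\qquad u=u(y),\qquad h=\langle y,u\rangle .
$$

Treating $u$ as a column vector, $c_i$ beats $v$ exactly when

$$
h+2\langle a_i,Tu\rangle>0. \tag{7}
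$$

**Step 1: $Tu$ is short.** Apply (5) to the upstream submodel, where $R\le\ell$. By Markov's inequality, $L(\hat\sigma)\le(\ell+m)/\varepsilon$ except with probability $e^{-m}$.

By Remark 1, each nonzero row of $T-I$ is a multiple of a vector in $\mathcal R$. Since $u\in\mathcal B$, it follows that $\|(T-I)u\|\le\|T-I\|_F$. On the above event, (4) gives

$$
\|Tu\|^2\le2m+4L(\hat\sigma)\le6(\ell+m)/\varepsilon .
$$

**Step 2: $h$ is large.** Choose a set $P$ of $m$ coordinates on which $b_v$ is not identically zero. Let $H\subset\mathbb R^P$ be the symmetric convex hull of the $m$ coordinate vectors and the restrictions $r|_P$ for $r\in\mathcal R$. These are at most $m+\ell$ vectors of length at most one.

Every point of the polar body $H^\circ$, padded with zeros, lies in $\mathcal B$. By the bipolar theorem, $h\le t$ therefore implies $y|_P\in tH$, for any $t>0$.

Condition on the upstream coefficients and on the entries of $b_v$ outside $P$. Then $y|_P$ is a translate of $(b_v|_P)\,T_{PP}$. The principal submatrix $T_{PP}$ is triangular with unit diagonal, so $y|_P$ has density at most $K^m$. With $\Lambda=\log(2+\ell/m)$, (6) yields

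$$
\Pr(h\le t)\le\big(KC_0\,t\sqrt\Lambda/m\big)^m .
$$

Hence $h>m/(eKC_0\sqrt\Lambda)$ except with probability $e^{-m}$.

**Step 3: conclusion.** The vector $a_i$ is independent of $(T,u,h)$. By (3), the conditional probability that (7) fails is at most $\exp(-h^2/(8K^2\|Tu\|^2))$. Steps 1 and 2 bound the total failure probability by

$$
2e^{-m}+\exp\left(-\frac{\varepsilon}{48e^2K^4C_0^2}\cdot\frac{m^2}{(\ell+m)\Lambda}\right).
$$

Since $m^2/((\ell+m)\Lambda)\le m/\log2$, the theorem follows with $\gamma=\min\{\log2,\ \varepsilon/(48e^2K^4C_0^2)\}$. ∎

### A.3 Proof of Theorem 3

In this proof, $C$ denotes absolute constants.

**The diagram.** We describe the SEM-ME, and the SEM-UR is its reversal. Take roots $O_1,\dots,O_m$. For $j\le m$ and $k\le s$, add a center and a u-leaf

$$
Z_{jk}=\alpha_{jk}O_j+N_{jk},\qquad Z'_{jk}=Z_{jk}+\eta_{jk}O_j .
$$

The target group consists of the center $V$ and the u-leaf $V'$, where

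$$
V=\sum_ja_jO_j+\sum_{j,k}g_{jk}Z_{jk}+N_V,\qquad V'=V+\sum_jb_jO_j .
$$

Each displayed pair is a direct group. The rival $V'$ has degree $m$, and there are $ms$ rivals upstream.

Apart from independent randomness in the naming, the mixing matrix carries exactly the following information:

- the unordered pairs $\{\alpha_{jk},\alpha_{jk}+\eta_{jk}\}$;
- the coefficients $g_{jk}$;
- the vectors $F$ and $F+b$, where $F_j=a_j+\sum_kg_{jk}\alpha_{jk}$, listed in an order that the rule must guess.

**Step 1: reduction to fair signs.** Given its unordered pair, $\alpha_{jk}$ takes the two values with probabilities $\pi$ and $1-\pi$, where $0<\pi<1$ depends on the pair. Generate it as follows. With probability $2\min(\pi,1-\pi)$, use a fair coin. Otherwise take the likelier value.

Tell the rule which branch was used, and also reveal $\alpha_{jk}$ if the two values differ by more than $2$. This can only help the rule. Let $\mathcal F$ denote the pairs together with this extra information. It is independent of $(a,b,g)$, and we can write

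$$
\alpha_{jk}=\mu_{jk}+h_{jk}\xi_{jk}.
$$

Here $\mu_{jk}$ and $h_{jk}\in[0,1]$ are $\mathcal F$-measurable, and the $\xi_{jk}$ are independent fair signs given $\mathcal F$. The $h_{jk}$ are i.i.d., with a fixed law that is not concentrated at zero.

After subtracting known terms, the rule sees $\mathcal F$, $g$, and either $(Y,Y+b)$ or $(Y+b,Y)$, where

$$
Y_j=a_j+\sum_kg_{jk}h_{jk}\xi_{jk}.
$$

Call the two laws $P_0$ and $P_1$. Put $\nu_j=1+\sum_kh_{jk}^2$, and choose $\zeta\in(0,1]$ with $\Pr(h_{jk}^2\ge\zeta)\ge\zeta$. Then $\nu_j$ stochastically dominates $\zeta(1+\mathrm{Bin}(s,\zeta))$, so

$$
\mathbb E[1/\nu_j]\le1/(\zeta^2s). \tag{8}
$$

**Step 2: Gaussian approximation.** Define $\tilde P_0$ and $\tilde P_1$ by replacing the $Y_j$ with $\mathcal N(0,\nu_j)$ variables that, given $\mathcal F$, are independent of each other and of $(g,b)$. We compare $P_0$ with $\tilde P_0$ by a second-moment calculation of the kind used for planted regression (Reeves et al., 2019).

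Condition on $\mathcal F$, fix $j$, and drop this index. Given $\xi$, the pair $(g,Y/\sqrt\nu)$ is jointly Gaussian with standard marginals. Its cross-covariance is $\omega=(h_k\xi_k)_k/\sqrt\nu$, and $\|\omega\|<1$. By Mehler's formula, its likelihood ratio against the product of the marginals is

$$
\sum_{d\ge0}\|\omega\|^d\,H_d\big(\langle\omega,g\rangle/\|\omega\|\big)\,H_d(Y/\sqrt\nu),
$$

where the $H_d$ are the orthonormal Hermite polynomials. The ratio is $1$ if $\omega=0$. Two such ratios have inner product $\sum_d\langle\omega,\omega'\rangle^d=1/(1-\langle\omega,\omega'\rangle)$.

Let $\xi'$ be an independent copy of $\xi$, and put $\tau=\nu^{-1}\sum_kh_k^2\xi_k\xi'_k$. As $\tau$ is symmetric, the $\chi^2$ divergence for this coordinate is

$$
\mathbb E\frac1{1-\tau}-1=\mathbb E\frac{\tau^2}{1-\tau^2}.
$$

We have $|\tau|\le1-1/\nu$ and $\mathbb E\tau^2\le1/\nu$. Hoeffding's inequality gives $\Pr(|\tau|>1/2)\le2e^{-\nu/8}$. The divergence is therefore at most

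$$
\frac4{3\nu}+2\nu e^{-\nu/8}\le\frac C\nu .
$$

The coordinates $j$ are independent given $\mathcal F$, and the Kullback–Leibler divergence is at most the $\chi^2$ divergence. By (8),

$$
\mathrm{KL}(P_0\|\tilde P_0)=\mathrm{KL}(P_1\|\tilde P_1)\le Cm/s .
$$

**Step 3: conclusion.** A direct calculation gives

$$
\mathrm{KL}(\tilde P_0\|\tilde P_1)=\sum_j\mathbb E\frac{(Y_j+b_j)^2-Y_j^2}{2\nu_j}=\sum_j\mathbb E\frac1{2\nu_j}\le Cm/s .
$$

By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(P_0,P_1)\le C\sqrt{m/s}=Cm/\sqrt\ell$. Every rule errs with probability at least $(1-\mathrm{TV}(P_0,P_1))/2$. ∎

### A.4 Proof of Theorem 4

**Part (i).** Suppose the first mistake occurs at group $i$. All earlier centers are then correct, so some rival $v$ satisfies $\|a_i+b_v\|\le\|a_i\|$. Equivalently, $\langle a_i,b_v\rangle\le-\|b_v\|^2/2$. By (3), this event has probability at most

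$$
\mathbb Ee^{-\|b_v\|^2/(8K^2)}=\mathbb Ee^{-4\beta\|b_v\|^2}\le\rho^{m_v},
$$

where the last step uses Lemma 1. In the Gaussian case $K=1$, and the expectation equals $(4/5)^{m_v/2}$. A union bound over the rivals proves (i).

**Part (ii).** The first claim follows from (i), because $(4/5)^{m^*/2}=1/p$.

For the converse, let $m=\lfloor(1-\delta)m^*\rfloor$. Take $m$ roots and $s=\lfloor(p-m)/2\rfloor$ pairs, each consisting of a center and a u-leaf child. Make every root a parent of both members of every pair, and add an isolated variable if needed to reach $p$. The pairs are direct groups.

Each pair independently reveals two vectors $a$ and $a+b$ in $\mathbb R^m$, in random order. If the first is the center, the ordered observation $(x,x')$ has density proportional to $\exp(-\|x\|^2/2-\|x'-x\|^2/2)$. The optimal rule therefore picks the shorter vector in every pair. It recovers all centers with probability $(1-q_m)^s$, where

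$$
q_m=\Pr(\|a+b\|<\|a\|)=\Pr(Z>\|b\|/2)=\Pr(t_m>\sqrt m/2).
$$

Here $Z$ is standard normal and independent of $b$, and $t_m$ has Student's distribution with $m$ degrees of freedom.

The density of $t_m$ at $t$ is at least $\pi^{-1}(1+t^2/m)^{-(m+1)/2}$. On the interval $[\sqrt m/2,\ \sqrt m/2+1/\sqrt m]$, we have $1+t^2/m\le\frac54(1+2/m)$. Integrating over this interval gives

$$
q_m\ge\frac{(4/5)^{(m+1)/2}}{\pi e^2\sqrt m}.
$$

Thus $sq_m$ is at least a positive constant times $p^\delta/\sqrt{\log p}$, and $(1-q_m)^s\to0$. ∎
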